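# Solving Evacuation Problems with Limited Shelters — Earliest Arrival Flows with Multiple Sources and Multiple Sinks

Claude

*Autonomous unpublished manuscript*

## Abstract

An earliest arrival flow moves supplies from sources to sinks such that, at every point in time, as much flow as possible has arrived. For a single sink such a flow always exists, and Baumann and Skutella compute it in time strongly polynomial in the input plus output size. For several sinks with bounded demands it may fail to exist, and deciding its existence is NP-hard.

We remove the restriction to a single sink. For networks with constant capacities and transit times and any number of sources and sinks, we decide whether an earliest arrival flow exists and compute one if it does. The algorithm needs polynomial space. Its running time is strongly polynomial in the input size and linear in the number of breakpoints of the arrival pattern, which may be exponential. If no earliest arrival flow exists, it computes a flow whose arrival pattern is lexicographically best. The flow, which may be fractional, has a description of polynomial size from which each flow rate can be read off in strongly polynomial time. For a single sink, this description is found in time strongly polynomial in the input size alone.

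## 1. Introduction

When a region is evacuated, people are usually taken to several shelters, each with room for a limited number of them. Nobody knows how much time is left, so one would like a plan that is best for every deadline at once. Limited shelters can make this impossible. One therefore has to find out whether such a plan exists, construct it if it does, and have a good substitute if it does not. We first fix the model and then review what is known.

**Flows over time.** A network $N=(V,A)$ has $m$ arcs with finite capacities $u_e>0$ and transit times $\tau_e\ge0$. It has $k$ terminals $S=S^+\cup S^-$, divided into sources $S^+$ and sinks $S^-$. Each terminal $r$ has a bound $b(r)>0$, its supply or demand. We assume that no arc enters a source or leaves a sink, which can be arranged by attaching new terminals to the old ones.

A *flow over time* $f$ consists of measurable functions $f_e:\mathbb R\to[0,u_e]$ that vanish at negative times and at all large times. Flow enters arc $e$ at rate $f_e(\xi)$ at time $\xi$ and leaves it at time $\xi+\tau_e$. At every non-terminal node, the inflow and outflow rates agree at almost all times. The flow is *admissible* if at most $b(s)$ units leave each source $s$ and at most $b(t)$ units enter each sink $t$. Its *arrival pattern* $a_f(\theta)$ is the amount that has reached the sinks by time $\theta$. The subject goes back to Ford and Fulkerson [4]. Hoppe and Tardos [9] showed how to meet given supplies and demands within a given time in strongly polynomial time; see [18] for a survey.

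**Earliest arrival flows.** The *earliest arrival pattern* is
$$p(\theta):=\max\{a_f(\theta)\mid f\text{ admissible}\}.$$
An admissible flow with $a_f=p$ is an *earliest arrival transshipment*. If some flow meets all supplies and demands exactly, then so does every earliest arrival transshipment.

For one source and one sink, existence is due to Gale [5] and algorithms are due to Minieka [13] and Wilkinson [20]. The pattern can have exponentially many breakpoints [21], but single snapshots of the flow can be computed in polynomial time [8]. For several sources and one sink, Baumann and Skutella [1] give an algorithm that is strongly polynomial in the input size plus the number of breakpoints of $p$. Schlöter and Skutella [15] refine it so that it needs only polynomial space.

With several sinks, earliest arrival transshipments need not exist [2]. Schmidt and Skutella [16] characterize the networks with zero transit times in which they always do. Groß, Kappmeier, Schmidt, and Schmidt [7] use time-expanded networks to construct a flow with $a_f\ge p/2$. Kamiyama [11] proposes optimizing the arrival pattern lexicographically. His algorithm is pseudopolynomial in general and polynomial for zero transit times. The work closest to ours is that of Schlöter [14]. She proves that deciding existence is NP-hard, and she gives an exact polynomial-space algorithm for the special class of so-called tight instances. We know of no earlier extension of the theorem of [1] to arbitrary instances.

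**Our contribution.** We give such an extension. Call an admissible flow $f$ *lexicographically earliest* if, for every admissible $g$ with $a_g\ne a_f$, there is a time $\theta$ with $a_g\le a_f$ on $[0,\theta]$ and $a_g(\theta)<a_f(\theta)$. All such flows have the same pattern, which we denote by $q$. Let $K$ and $K_p$ be the numbers of breakpoints of $q$ and $p$, and let poly stand for a polynomial in $|V|$ and $m$. For every instance we prove the following.

1. A lexicographically earliest flow exists and can be computed in time $(K+1)\cdot\mathrm{poly}$ and polynomial space. It satisfies $q\ge p/2$, and it is an earliest arrival transshipment whenever one exists (Theorem 4.3).
2. Whether an earliest arrival transshipment exists can be decided in time $(\min\{K,K_p\}+1)\cdot\mathrm{poly}$ and polynomial space (Theorem 5.3).
3. The computed flow has a description by $O(k^2)$ numbers, from which the rate on any arc at any time can be obtained in strongly polynomial time. For a single sink, the description itself is computed in strongly polynomial time, independently of $K$ (Theorem 4.4).

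Any explicit listing of the flow rates has size at least $K$, so the running time is linear in the output size. By Schlöter's hardness result, the dependence on the number of breakpoints in item 2 cannot be removed unless P = NP. It disappears if the capacities or the transit times are polynomially bounded integers (Corollary 5.4).

Our flows may be fractional, and we do not optimize the polynomial factors. If no earliest arrival transshipment exists, a lexicographically earliest flow may leave supply behind that a slower flow could deliver.

The algorithm sweeps over time and closes terminals as they are used up. For sources we use the rule of [1]. The main new ingredient is a rule for sinks, based on a supermodular function that accumulates the flow which a set of sinks is forced to receive. A monotonicity argument then reduces the existence question to at most $k+1$ submodular function minimizations. To construct the flow, we adapt the chain decompositions of Hoppe and Tardos [9]. We also use the idea of Schlöter and Skutella [15] of reading a convex combination of flows off a submodular minimization algorithm.

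**Outline.** Section 2 collects facts on static flows and cuts over time. In Section 3 we construct the pattern $q$, and in Section 4 we turn it into a flow. Section 5 shows how to decide whether $q=p$.

## 2. Preliminaries

We write $b(Y)$ for $\sum_{r\in Y}b(r)$, and likewise for other vectors. The indicator vector of $Y$ is $\mathbf 1_Y$. Coordinatewise minimum and maximum are $\wedge$ and $\vee$. In residual networks, an arc traversed backward has transit time $-\tau_e$.

A *static flow* is a vector $0\le x\le u$ with flow conservation at all non-terminals. Let $y_r(x)$ be its inflow minus its outflow at terminal $r$, and let $y(x,Y):=\sum_{r\in Y}y_r(x)$. Thus $y_r\le0$ at sources and $y_r\ge0$ at sinks. For $\pi\in\mathbb R^S$ define
$$F(\pi):=\max_x\Big\{\sum_{r\in S}\pi_r\,y_r(x)-\sum_{e\in A}\tau_ex_e\Big\}.\tag{1}$$
This is a min-cost flow problem, and we call its solutions *$\pi$-optimal*. One should think of $\pi_s$ as the time from which source $s$ may send, and of $\pi_t$ as the time until which sink $t$ may receive.

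An *extension* of $\pi$ is a vector $\alpha\in\mathbb R^V$ that agrees with $\pi$ on $S$. By linear programming duality, $F(\pi)$ is the minimum over all extensions of
$$\operatorname{cap}(\alpha):=\sum_{e=(v,w)}u_e\max\{0,\alpha_w-\alpha_v-\tau_e\}.$$
For every $\pi$-optimal $x$, every optimal extension $\alpha$, and every arc $e=(v,w)$,
$$x_e<u_e\ \Rightarrow\ \alpha_w-\alpha_v\le\tau_e,\qquad x_e>0\ \Rightarrow\ \alpha_w-\alpha_v\ge\tau_e.\tag{2}$$

The three lemmas of this section are essentially known (see [3, 9, 19]). We prove them in the form we need.

**Lemma 2.1.**

(a) *$F$ is convex, piecewise linear, and invariant under adding a constant to all coordinates. It is nondecreasing in the sink coordinates. Raising a source coordinate that is already at least as large as all sink coordinates does not change $F$.*

(b) *$F(\pi)+F(\pi')\ge F(\pi\wedge\pi')+F(\pi\vee\pi')$.*

(c) *Every $\pi\ge0$ has a least nonnegative optimal extension $\alpha(\pi)$. If $0\le\pi\le\pi'$, then $\alpha(\pi)\le\alpha(\pi')$.*

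*Proof.* Part (a) follows from (1). For its last claim, note that an $s$-$t$-path with $\pi_s\ge\pi_t$ can be dropped from a path decomposition without loss.

Each term of cap is a convex function of a difference of two coordinates, so cap is submodular. If $\alpha,\alpha'$ are optimal extensions of $\pi,\pi'$, then $\alpha\wedge\alpha'$ and $\alpha\vee\alpha'$ extend $\pi\wedge\pi'$ and $\pi\vee\pi'$. This proves (b). For $\pi\le\pi'$ it also shows that $\alpha\wedge\alpha'$ is an optimal extension of $\pi$.

Since $\tau\ge0$, replacing $\alpha$ by $\alpha\vee0$ does not increase cap. Hence the nonnegative optimal extensions of $\pi\ge0$ form a nonempty closed set that is closed under $\wedge$, and this set has a least element. Finally, $\alpha(\pi)\le\alpha(\pi)\wedge\alpha(\pi')$. □

For a flow over time $f$, let $E_v(\xi)$ be the amount that has entered node $v$ by time $\xi$ minus the amount that has left it. Set $\varphi_f(\pi):=\sum_{r\in S}E_r(\pi_r)$.

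**Lemma 2.2.** *$\varphi_f(\pi)\le F(\pi)$ for all $f$ and $\pi$.*

*Proof.* Let $\alpha$ be an optimal extension of $\pi$. Since $E_v=0$ at non-terminals,
$$\varphi_f(\pi)=\sum_{v\in V}E_v(\alpha_v)=\sum_{e=(v,w)}\int_{\alpha_v}^{\alpha_w-\tau_e}f_e(\xi)\,d\xi\le\operatorname{cap}(\alpha),\tag{3}$$
where the integrals are oriented. □

For $X\subseteq S$ and $\theta\ge0$ let $o^\theta(X):=F(\theta\mathbf 1_{S\setminus X})$. This function is submodular in $X$. By [4], it is the largest amount that can be sent from $S^+\cap X$ to $S^-\setminus X$ within time $\theta$.

We use the criterion of Klinz (see [9, 3, 18]). Let $z\in\mathbb R^S$ be nonnegative on $S^+$ and nonpositive on $S^-$, with $z(S)=0$. Then $z$ is the vector of net outflows of a flow over time that finishes by time $\theta$ if and only if $z(X)\le o^\theta(X)$ for all $X\subseteq S$. Define
$$c^\theta(X):=o^\theta(X)+b(S^+\setminus X)+b(S^-\cap X).$$

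**Lemma 2.3.** *$p(\theta)=\min_{X\subseteq S}c^\theta(X)$.*

*Proof.* Lemma 2.2 with $\pi=\theta\mathbf 1_{S\setminus X}$ gives $a_f(\theta)\le c^\theta(X)$ for every admissible $f$.

Conversely, among the vectors $z$ that satisfy the criterion and $|z_r|\le b(r)$ for all $r$, choose one maximizing $z(S^+)$. Call $X$ tight if $z(X)=o^\theta(X)$. The tight sets include $\emptyset$ and $S$ and are closed under union and intersection. Call $r$ unsaturated if $|z_r|<b(r)$. For each unsaturated source $s$ and unsaturated sink $t$, some tight set contains $s$ but not $t$, since otherwise $z$ could be improved. Intersecting over $t$ and uniting over $s$ gives a tight set $X$ that contains all unsaturated sources and no unsaturated sink. Then $z(S^+)=z(X)+z(S^+\setminus X)-z(S^-\cap X)=c^\theta(X)$. □

Fix any $T\ge1+\tau(A)+b(S^+)/\min_eu_e$ and let $H:=T+1$. Sending flow along a single path shows:
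$$\text{if there is an }s\text{-}t\text{-path with }\pi_s=0\text{ and }\pi_t\ge T,\text{ then }F(\pi)>b(S^+).\tag{4}$$
We have $c^\theta(\emptyset)=b(S^+)$. So for $\theta\ge T$, a minimizer $X$ of $c^\theta$ admits no path from $S^+\cap X$ to $S^-\setminus X$. For such a set, $o^\theta(X)=0$ for all $\theta$. Hence $p$ is constant on $[T,\infty)$.

We measure time by arithmetic operations and comparisons, and space by the number of stored numbers, not counting the output. We use three standard tools.

- Min-cost flows can be computed in strongly polynomial time [6], and submodular functions can be minimized in strongly polynomial time [10]. These algorithms only add and compare costs or function values, and scale them by numbers that do not depend on them. Secondary objectives for flows are handled by restricting to the optimal face.
- Suppose that a monotone property of a parameter $\theta$ is decided by such an algorithm, with inputs affine in $\theta$. Megiddo's parametric search [12] finds the threshold by simulating the algorithm and running one test for each comparison that involves $\theta$.
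- The *greedy vector* of a set function $g$ with $g(\emptyset)=0$ and an order $\sigma$ of $S$ is the vector $z$ with $z(Y)=g(Y)$ for all initial segments $Y$ of $\sigma$. If $g$ is submodular and nonnegative, Schrijver's algorithm [17] finds at most $k$ orders and a nonnegative convex combination of their greedy vectors. It needs polynomially many operations and evaluations of $g$.

## 3. Constructing the arrival pattern

A small instance accompanies the discussion.

**Example.** *There is one source $s$ with supply 2, and there are two sinks $t_1,t_2$ with demand 1 each. Arc $(s,w)$ has transit time 0 and capacity $\kappa\in\{1,2\}$. Arcs $(w,t_1)$ and $(w,t_2)$ have capacity 1 and transit times 0 and 1, respectively.*

### 3.1. The structure of the pattern

We divide $[0,T]$ into *phases* $[\theta_i,\theta_{i+1}]$, starting with $\theta_0=0$. Initially all terminals are *open*, and at the end of each phase some of them are *closed*. During phase $i$, let $P_i$ be the set of open sources, $Q_i$ the set of open sinks, and $C_i:=S^-\setminus Q_i$. Let $d_t$ be the time at which sink $t$ is closed. For $\theta\in[\theta_i,T]$ define
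$$\pi^i(\theta)_r:=\begin{cases}0&r\in P_i,\\ H&r\in S^+\setminus P_i,\\ \theta&r\in Q_i,\\ d_r&r\in C_i,\end{cases}\qquad q_i(\theta):=F(\pi^i(\theta))+b(S^+\setminus P_i).$$

The function $q_i$ is convex and piecewise linear. Its breakpoints divide $[\theta_i,T]$ into *pieces*. If $x$ is $\pi^i(\theta)$-optimal for some $\theta$ in the interior of a piece, then its objective value is an affine function of $\theta$ that touches $F(\pi^i(\cdot))$ from below there. So $x$ is optimal on the whole closed piece, and $y(x,Q_i)$ is the slope of $q_i$. In particular, the set of optimal flows is constant on the interior of a piece.

To keep up with $q_i$, certain terminals must handle certain amounts of flow. For $Y\subseteq P_i$ let
$$\lambda_i(\theta,Y):=F(\pi^i(\theta))-F(\pi^i(\theta)+H\mathbf 1_Y).$$
This is the amount that cannot be delivered without the sources in $Y$. For $Y\subseteq S^-$ let
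$$\begin{aligned}D_i(\theta,Y)&:=\min\{y(x,Y\cap Q_i)\mid x\text{ is }\pi^i(\theta)\text{-optimal}\}\\&=\lim_{\varepsilon\downarrow0}\frac{F(\pi^i(\theta))-F(\pi^i(\theta)-\varepsilon\mathbf 1_{Y\cap Q_i})}{\varepsilon}.\end{aligned}\tag{5}$$
This is the rate that is forced into $Y$ at time $\theta$. It is constant on the interior of each piece. We accumulate it over all phases, starting from $\mu_{-1}:=0$:
$$\mu_i(\theta,Y):=\mu_{i-1}(\theta_i,Y)+\int_{\theta_i}^{\theta}D_i(\xi,Y)\,d\xi.$$
The *slack* of a set $Z\subseteq P_i\cup Q_i$ is
$$h_i(\theta,Z):=b(Z)-\lambda_i(\theta,Z\cap P_i)-\big(\mu_i(\theta,C_i\cup(Z\cap Q_i))-\mu_i(\theta,C_i)\big).$$
We call $\theta$ *safe* if $h_i(\theta,Z)>0$ for all nonempty $Z\subseteq P_i\cup Q_i$.

**Lemma 3.1.** *The functions $\lambda_i(\theta,Y)$ and $\mu_i(\theta,Y)$ are supermodular in $Y$, zero for $Y=\emptyset$, and continuous and nondecreasing in $\theta$. For $Y\subseteq C_i$, the value $\mu_i(\theta,Y)$ does not depend on $\theta$. Consequently, $h_i(\theta,Z)$ is submodular in $Z$, and continuous and nonincreasing in $\theta$.*

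*Proof.* Supermodularity of $\lambda_i$ and $D_i$, and hence of $\mu_i$, follows from Lemma 2.1(b) and (5). For $\theta<\theta'$, Lemma 2.1(b) applied to $\pi^i(\theta')$ and $\pi^i(\theta)+H\mathbf 1_Y$ gives $\lambda_i(\theta,Y)\le\lambda_i(\theta',Y)$. Finally, $D_i\ge0$, and $D_i(\theta,Y)=0$ for $Y\subseteq C_i$. □

A phase lasts as long as every nonempty set of open terminals has positive slack.

> **Algorithm 1: Computing the arrival pattern.**
>
> 1. Set $i:=0$ and $\theta_0:=0$. All terminals are open.
> 2. Let $\theta_{i+1}$ be the smallest time in $[\theta_i,T]$ that is not safe, or $T$ if there is none.
> 3. If $\theta_{i+1}<T$, let $Z_i$ be the largest set with $h_i(\theta_{i+1},Z_i)=0$. Otherwise let $Z_i:=P_i\cup Q_i$.
> 4. Close the terminals in $Z_i$, and set $d_t:=\theta_{i+1}$ for the sinks $t\in Z_i$.
> 5. If $\theta_{i+1}<T$, increase $i$ by one and go to step 2. Otherwise set $\ell:=i$ and stop.

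From now on, $q$ denotes the function that equals $q_i$ on $[\theta_i,\theta_{i+1}]$ and is constant after $T$. Theorems 3.3 and 4.3 show that it is the pattern described in the introduction.

**Lemma 3.2.** *Algorithm 1 is well defined and has at most $k+1$ phases. The function $q$ is continuous with $q(0)=0$. For $\theta\in[\theta_i,\theta_{i+1}]$ we have*

(a) *$\lambda_i(\theta,Y)\le b(Y)$ for all $Y\subseteq P_i$;*

(b) *$\mu_i(\theta,Y)\le b(Y)$ for all $Y\subseteq S^-$, with equality for $Y=C_i$;*

(c) *$\mu_i(\theta,S^-)=q(\theta)$.*

*Proof.* We show by induction that $\theta_i$ is safe in phase $i$ and that (b) holds at $\theta=\theta_i$. For $i=0$ this holds because $h_0(0,Z)=b(Z)$.

Assume the claim for $i$. By continuity, $\theta_{i+1}>\theta_i$ and $h_i\ge0$ throughout the phase. This gives (a). Since $\mu_i$ does not change on subsets of $C_i$, supermodularity gives
$$\mu_i(\theta,Y)\le\mu_i(\theta,Y\cap C_i)+\mu_i(\theta,Y\cup C_i)-\mu_i(\theta,C_i)\le b(Y\cap C_i)+b(Y\setminus C_i).$$
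So (b) holds throughout the phase.

Let $\theta_{i+1}<T$. The zeros of the nonnegative submodular function $h_i(\theta_{i+1},\cdot)$ are closed under union, so $Z_i$ exists and is nonempty. Its slack is the sum of the slacks of its sources and of its sinks, so both vanish. For the sources this says $q_{i+1}(\theta_{i+1})=q_i(\theta_{i+1})$. For the sinks it says $\mu_i(\theta_{i+1},C_{i+1})=b(C_{i+1})$. For nonempty $Z\subseteq P_{i+1}\cup Q_{i+1}$, the definitions and the maximality of $Z_i$ give
$$h_{i+1}(\theta_{i+1},Z)=h_i(\theta_{i+1},Z_i\cup Z)-h_i(\theta_{i+1},Z_i)>0.$$
This completes the induction. Every phase but the last closes a terminal, which bounds the number of phases.

Both sides of (c) are continuous across phases, vanish at time 0, and have the same slope on every piece. □

The next theorem shows that no admissible flow can get ahead of $q$ without first falling behind. The reason is that a flow which keeps up with $q$ must fill each closed sink by its closing time.

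**Theorem 3.3.** *If $g$ is admissible and $a_g\ne q$, then there is a time $\theta$ with $a_g\le q$ on $[0,\theta]$ and $a_g(\theta)<q(\theta)$. Moreover, $p\le2q$, and $p\le q$ if there is only one sink.*

*Proof.* Let $E_r$ refer to $g$. Suppose that $a_g=q$ on $[0,\theta_i]$ and that
$$\sum_{t\in Y}E_t(\theta_i)\ge\mu_i(\theta_i,Y)\ \text{ for all }Y\subseteq S^-,\qquad E_t(d_t)=b(t)\ \text{ for all }t\in C_i.\tag{6}$$
This is true for $i=0$. A sink $t\in C_i$ receives nothing after time $d_t$. For $\theta$ in phase $i$, Lemma 2.2 therefore gives
$$a_g(\theta)=\varphi_g(\pi^i(\theta))-\sum_{s\in S^+\setminus P_i}E_s(H)\le F(\pi^i(\theta))+b(S^+\setminus P_i)=q(\theta).\tag{7}$$
If the inequality is strict somewhere in the phase, we are done.

Otherwise $\varphi_g(\pi^i(\theta))=F(\pi^i(\theta))$ throughout the phase. Applying Lemma 2.2 to $\pi^i(\theta)-\varepsilon\mathbf 1_{Y\cap Q_i}$ yields
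$$\sum_{t\in Y\cap Q_i}\big(E_t(\theta)-E_t(\theta-\varepsilon)\big)\ge F(\pi^i(\theta))-F(\pi^i(\theta)-\varepsilon\mathbf 1_{Y\cap Q_i}).$$
By (5), flow enters $Y$ at rate at least $D_i(\theta,Y)$ for almost all $\theta$. Integrating gives the first part of (6) for $i+1$, provided $i<\ell$. Taking $Y=C_{i+1}$ and using Lemma 3.2(b) gives the second part.

It remains to treat the case $a_g=q$ on $[0,T]$. By Lemma 3.2(a), $F(\pi^\ell(T))=\lambda_\ell(T,P_\ell)\le b(S^+)$. By (4), no path leads from $P_\ell$ to $Q_\ell$. For $\theta>T$, modify $\pi^\ell(T)$ by raising the coordinates in $Q_\ell$ to $\theta$ and those in $S^+\setminus P_\ell$ to $\theta+1$. This does not change $F$, because only paths from $P_\ell$ to $C_\ell$ can contribute to (1). As in (7), we get $a_g(\theta)\le q(T)$. So $a_g=q$ everywhere, which was excluded.

For the last claims, let $\theta$ lie in phase $i$ and take $X=P_i\cup C_i$. Lemma 2.1(a) gives $o^\theta(X)\le F(\pi^i(\theta))$, so $p(\theta)\le q(\theta)+b(C_i)$ by Lemma 2.3. By Lemma 3.2,
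$$b(C_i)=\mu_i(\theta,C_i)\le\mu_i(\theta,S^-)=q(\theta).$$
Hence $p(\theta)\le2q(\theta)$. With one sink, either $C_i=\emptyset$ or $q(\theta)\ge b(S^-)\ge p(\theta)$. After time $T$ both functions are constant. □

The factor 2 is the one that Groß et al. [7] obtain in the time-expanded network.

**Example.** *In phase 0, flow is forced into $t_1$ at rate 1, so $t_1$ is closed at time $\theta_1=1$. For $\kappa=2$ we get $q_1(\theta)=\theta$, and $s$ and $t_2$ are closed at time 2. For $\kappa=1$ we get $q_1(\theta)=\max\{1,\theta-1\}$, and they are closed at time 3.*

### 3.2. Computing the pattern

We walk through the pieces of $q_i$ in the manner of [1].

**Lemma 3.4.** *Given $\theta\in[\theta_i,T)$, the next breakpoint of $q_i$ after $\theta$ can be computed in strongly polynomial time. Every breakpoint in $(\theta_i,T)$ has the form $\pi^i(\theta_i)_r+\tau(R)$, where $r\in S\setminus Q_i$ and $R$ is a path that may use arcs backward. In particular, there are at most $k3^m$ of them.*

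*Proof.* A static flow is $\pi$-optimal if and only if its residual network has no negative cycle and every residual path $R$ from a terminal $r$ to a terminal $r'$ satisfies $\tau(R)\ge\pi_{r'}-\pi_r$.

Compute a $\pi^i(\theta)$-optimal flow $x$ that maximizes $y(x,Q_i)$. As $\theta$ grows, only the conditions with $r\notin Q_i$ and $r'\in Q_i$ can become violated. So $x$ stays optimal exactly until the minimum $\theta'$ of $\pi^i(\theta)_r+\tau(R)$ over these paths, which a shortest path computation finds. We have $\theta'>\theta$ by the choice of $x$. If $\theta'<T$, it is a breakpoint, since augmenting along a minimizing path gives an optimal flow with larger $y(\cdot,Q_i)$. □

**Theorem 3.5.** *Algorithm 1 can be implemented in time $(K+1)\cdot\mathrm{poly}$ and polynomial space. For a single sink, it can be implemented in strongly polynomial time.*

*Proof.* We store only the times $\theta_j$ and the sets $Z_j$. A value of $\lambda_i$ takes two min-cost flow computations. A value $\mu_i(\theta,Y)$ is computed by walking through all pieces before $\theta$ with Lemma 3.4 and evaluating (5) once in each. Whether $\theta$ is safe can be tested by at most $k$ submodular function minimizations, one over the sets containing each open terminal. The same minimizations at $\theta_{i+1}$ determine $Z_i$.

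We must find $\theta_{i+1}$ without walking far beyond it. Let $\beta_0=\theta_i$, let $\beta_1<\beta_2<\cdots$ be the breakpoints of $q_i$ in $(\theta_i,T)$, and continue this sequence with the constant $T$. Test $\beta_1,\beta_2,\beta_4,\dots$ until a time is unsafe or equals $T$. If $T$ is safe, then $\theta_{i+1}=T$. Otherwise, binary search finds an index $j$ such that $\beta_j$ is safe and $\beta_{j+1}$ is not.

If the phase consists of $n_i$ pieces, only indices below $2n_i$ are inspected. We have $\sum_in_i\le K+k+1$, so each test takes time $(K+1)\cdot\mathrm{poly}$. The number of tests is $O(1+\log n_i)$, which is polynomial by Lemma 3.4.

On $[\beta_j,\beta_{j+1}]$, each $\mu_i(\cdot,Y)$ is affine, and its coefficients are found by a walk that does not involve $\theta$. The values of $\lambda_i$ come from min-cost flow problems with costs affine in $\theta$. So a safety test makes only polynomially many comparisons that involve $\theta$, and parametric search finds $\theta_{i+1}$ with polynomially many further tests.

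For a single sink $t$, we have $\mu_i(\theta,\{t\})=q_i(\theta)$ on $[\theta_i,T]$. No walk is needed, and parametric search applies directly to the whole interval. □

For integral data and integral $T$, all times that occur have polynomial encoding length. Indeed, let $\theta_{i+1}<T$. Just before $\theta_{i+1}$, the function $h_i(\cdot,Z_i)$ is affine with a nonzero integral slope of absolute value at most $2u(A)$. By Lemma 3.4, its constant term is an integral combination of $1,\theta_1,\dots,\theta_i$. So $\theta_1,\dots,\theta_{i+1}$ have a common denominator of at most $(2u(A))^{i+1}$.

## 4. Turning the pattern into a flow over time

We first show how an increasing sequence of vectors in $\mathbb R^S$ yields a flow over time. The construction generalizes the one for lexicographically maximum flows over time in [9].

Fix an order $e_1,\dots,e_m$ of the arcs. A static flow $x$ is *reduced* if it lexicographically minimizes $(\sum_e\tau_ex_e,\,x_{e_1},\dots,x_{e_m})$ among all static flows with the same vector $y(x)$.

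For static flows $x$ and $x'$, standard flow decomposition writes $x'-x=\sum_R\gamma_R\chi_R$ with at most $m$ terms and $\gamma_R>0$. Each $R$ is a cycle or a path between terminals, and $\chi_R$ is its signed incidence vector. It uses arc $e$ forward only if $x'_e>x_e$, and backward only if $x'_e<x_e$. We fix a deterministic procedure for this decomposition. Both $x+\gamma_R\chi_R$ and $x'-\gamma_R\chi_R$ are static flows. If $R$ is a cycle, one of them is lexicographically better than $x$ or $x'$, respectively. So no cycle occurs when $x$ and $x'$ are reduced.

A *chain* is a sequence of pairs $(\rho^j,x^j)$, $j=0,\dots,J$, such that $0=\rho^0\le\dots\le\rho^J$, each $x^j$ is reduced and $\rho^j$-optimal, and $x^0=x^J=0$. The paths of *step* $j$ are those in the decomposition of $x^{j+1}-x^j$. If such a path $R$ starts at terminal $r$, it *reaches* its node $v$ at time
$$\zeta_R(v):=\rho^j_r+\tau(R[r,v]).$$
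We switch on each path at these times and never switch it off. That is, for $e=(v,w)$ we set
$$f_e(\xi):=\sum_{R\ni e:\ \zeta_R(v)\le\xi}\gamma_R\,\chi_R(e),\tag{8}$$
where the sum runs over the paths of all steps. Let $\alpha^j:=\alpha(\rho^j)$. By Lemma 2.1(c), $0=\alpha^0\le\dots\le\alpha^J$.

**Lemma 4.1.** *Formula (8) defines a flow over time $f$ with the following properties.*

(a) *Let $e=(v,w)$. If $\alpha^j_v\le\xi<\alpha^{j+1}_v$, then $f_e(\xi)$ is $x^j_e$ plus the terms of (8) from step $j$. If $\xi\ge\alpha^J_v$, then $f_e(\xi)=0$.*

(b) *Let $r\in S$. If $x^j=x^{j+1}$, then $E_r$ has slope $y_r(x^j)$ between $\rho^j_r$ and $\rho^{j+1}_r$. After time $\rho^J_r$, it is constant.*

(c) *$\varphi_f(\rho^j)=F(\rho^j)$ for all $j$.*

*Proof.* We claim that every node $v$ on a path $R$ of step $j$ satisfies
$$\alpha^j_v\le\zeta_R(v)\le\alpha^{j+1}_v.\tag{9}$$
This holds at the first node of $R$. If $R$ traverses $e=(v,w)$ forward, then $x^j_e<u_e$ and $x^{j+1}_e>0$. By (2), $\alpha^j_w\le\alpha^j_v+\tau_e$ and $\alpha^{j+1}_w\ge\alpha^{j+1}_v+\tau_e$, so (9) passes from $v$ to $w$. If $R$ traverses $e$ backward, then $x^j_e>0$ and $x^{j+1}_e<u_e$. By (2), $\alpha^j_v\le\alpha^j_w-\tau_e$ and $\alpha^{j+1}_v\ge\alpha^{j+1}_w-\tau_e$, so (9) passes from $w$ to $v$. This proves the claim.

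Part (a) follows from (9), since the terms of the steps before $j$ add up to $x^j_e$. All paths of one step use $e$ in the same direction. So $f_e(\xi)$ lies between $x^j_e$ and $x^{j+1}_e$, and hence in $[0,u_e]$. Also, $f_e$ vanishes at negative times.

For every arc $e=(v,w)$ of $R$, in either direction, $\zeta_R(w)=\zeta_R(v)+\tau_e$. So the two contributions of $R$ at an inner node start at the same time and cancel. This gives flow conservation. At a terminal $r$, the paths of step $j$ change the net inflow rate by $y_r(x^{j+1})-y_r(x^j)$ in total. By (9), they do so during $[\rho^j_r,\rho^{j+1}_r]$. This gives (b).

For (c), consider $e=(v,w)$ and apply (9) at both ends of $e$. A path through $e$ from a step before $j$ has $\zeta_R(v)\le\min\{\alpha^j_v,\alpha^j_w-\tau_e\}$. One from step $j$ or later has $\zeta_R(v)\ge\max\{\alpha^j_v,\alpha^j_w-\tau_e\}$. Hence $f_e=x^j_e$ between these two times. By (2), equality holds in (3) for $\alpha=\alpha^j$. □

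We now build a chain for each order $\sigma$ of the terminals. For $Q\subseteq S^-$, let $x_\sigma(\pi,Q)$ be the $\pi$-optimal flow that lexicographically minimizes first the values $y_t(x)$, $t\in Q$, in the order $\sigma$, and then $x_{e_1},\dots,x_{e_m}$. This flow is unique and reduced.

The chain starts with $(0,0)$. For $i=0,\dots,\ell$ we append the following pairs.

1. For each piece $[\beta,\beta']$ of phase $i$ in turn, the last one cut off at $\theta_{i+1}$, append $(\pi^i(\beta),x)$ and $(\pi^i(\beta'),x)$. Here $x=x_\sigma(\pi^i(\theta),Q_i)$ for any $\theta\in(\beta,\beta')$.
2. For each initial segment $Y$ of $Z_i\cap S^+$ under $\sigma$ in turn, beginning with $Y=\emptyset$, append $(\rho,x_\sigma(\rho,\emptyset))$ with $\rho=\pi^i(\theta_{i+1})+H\mathbf 1_Y$.

The vectors increase along this sequence. In the last one all sources have coordinate $H>T$, so the last flow is zero. Thus we have a chain, and it has $O(K+k)$ pairs. Let $f^\sigma$ be its flow over time.

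The *load* of a terminal is the total amount that it sends or receives. For $Y\subseteq S$ define
$$\Lambda(Y):=\sum_{i=0}^{\ell}\lambda_i(\theta_{i+1},Y\cap Z_i\cap S^+)+\mu_\ell(T,Y\cap S^-).$$
By Lemmas 3.1 and 3.2, $\Lambda$ is supermodular and $\Lambda(Y)\le b(Y)$ for all $Y$.

**Lemma 4.2.** *The flow $f^\sigma$ has arrival pattern $q$. Its loads form the greedy vector of $\Lambda$ and $\sigma$.*

*Proof.* Let $\theta$ be interior to a piece of phase $i$, and let $x$ be the flow chosen for that piece. By Lemma 4.1(b), a sink $t\in Q_i$ receives flow at rate $y_t(x)$ at time $\theta$, and a closed sink receives none. The total rate $y(x,Q_i)$ is the slope of $q$. So the arrival pattern is $q$.

Let $Y$ be an initial segment of $S^-$ under $\sigma$. We claim that $y(x,Y\cap Q_i)=D_i(\theta,Y)$. Otherwise some $\pi^i(\theta)$-optimal $x'$ has $y(x',Y\cap Q_i)<y(x,Y\cap Q_i)$. The decomposition of $x'-x$ then contains a path $R$ from a sink in $Y\cap Q_i$ to a terminal outside $Y\cap Q_i$. The objective values of $x+\gamma_R\chi_R$ and $x'-\gamma_R\chi_R$ add up to twice the optimum, so both flows are optimal. Compared with $x$, the first one has a smaller value $y_t$ at one sink of $Y\cap Q_i$ and the same values at the others. This contradicts the choice of $x$. Integrating over time shows that $Y$ has total load $\mu_\ell(T,Y)$.

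A source $s\in Z_i$ is raised from 0 to $H$ in a single step. This step leads from $\rho=\pi^i(\theta_{i+1})+H\mathbf 1_Y$ to $\rho+H\mathbf 1_{\{s\}}$, where $Y$ consists of the sources of $Z_i$ that precede $s$. By Lemma 4.1(b) and (c), the load of $s$ is
$$-E_s(H)=F(\rho)-F(\rho+H\mathbf 1_{\{s\}})=\lambda_i(\theta_{i+1},Y\cup\{s\})-\lambda_i(\theta_{i+1},Y).$$
Summing over an initial segment of $\sigma$ completes the proof. □

A single flow $f^\sigma$ may overload some terminals, but a suitable average does not.

**Theorem 4.3.** *Some convex combination $f$ of at most $k$ flows $f^\sigma$ is admissible. It is lexicographically earliest and has pattern $q\ge p/2$. It is an earliest arrival transshipment whenever one exists, and always if there is only one sink. It can be computed and listed explicitly in time $(K+1)\cdot\mathrm{poly}$ and polynomial space.*

*Proof.* The function $b-\Lambda$ is submodular and nonnegative. By Lemma 4.2, its greedy vector for $\sigma$ is $b$ minus the load vector of $f^\sigma$. Schrijver's algorithm yields a nonnegative convex combination of at most $k$ such vectors. The corresponding combination $f$ of the flows $f^\sigma$ is admissible and has pattern $q$.

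By Theorem 3.3, $f$ is lexicographically earliest, $q\ge p/2$, and $q=p$ for a single sink. Suppose that $g$ is an earliest arrival transshipment. Then $a_g=p\ge q$, so Theorem 3.3 forces $p=q$.

Each evaluation of $\Lambda$ takes time $(K+1)\cdot\mathrm{poly}$. We generate each chain with Lemma 3.4, keeping only two consecutive pairs in memory. For each step, we output the at most $m$ paths with their rates and times. By (8), this lists all changes of the flow rates. □

The explicit listing is not needed if one only wants to look up flow rates.

**Theorem 4.4.** *The flow $f$ of Theorem 4.3 is described by $O(k^2)$ numbers: the times $\theta_i$, the sets $Z_i$, the orders, and their coefficients. Given this description, an arc $e$, and a time $\xi\ge0$, the rate $f_e(\xi)$ can be computed in strongly polynomial time. For a single sink, the description can be computed in strongly polynomial time as well.*

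*Proof.* It suffices to evaluate each $f^\sigma_e(\xi)$. Let $v$ be the tail of $e$, and say that $\pi\ge0$ *passes* if $\alpha(\pi)_v\le\xi$. If $v$ is a terminal, this means $\pi_v\le\xi$. Otherwise it means that $F(\pi)$ equals the minimum of cap over the extensions with $\alpha_v\le\xi$. That minimum is the value of (1) when $v$ may act as an additional source with coordinate $\xi$. So two min-cost flow computations decide whether $\pi$ passes, and the passing vectors form a closed set.

By Lemma 4.1(a), we need the last passing pair of the chain and its successor. Call the initial pair and the pairs appended under rule 2 *checkpoints*. There are $O(k)$ of them, and each can be computed directly. Find the last passing checkpoint. If it ends the chain, the rate is zero. If the next checkpoint arises by raising a source, decompose this one step and apply Lemma 4.1(a).

In the remaining case, $\pi^i(\theta_i)$ passes and $\pi^i(\theta_{i+1})$ does not, for some $i$. Parametric search finds the largest $\theta$ for which $\pi^i(\theta)$ passes. Let $[\beta,\beta']$ be the piece with $\beta\le\theta<\beta'$, and let $x$ be its flow. Both can be handled with Lemma 3.4: it gives $\beta'$, and $x$ is computed at any time in $(\theta,\beta')$. The last passing pair is $(\pi^i(\beta),x)$, and its successor has the same flow. Hence $f^\sigma_e(\xi)=x_e$.

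For a single sink $t$, Algorithm 1 is strongly polynomial by Theorem 3.5. Since $\mu_\ell(T,\{t\})=q(T)$, so is each evaluation of $\Lambda$. □

## 5. Deciding whether an earliest arrival transshipment exists

By Theorem 4.3, an earliest arrival transshipment exists if and only if $p=q$. Lemma 2.3 lets us compare the two functions at any given time, but comparing them at the ends of the phases is not enough. We therefore restrict the minimum in Lemma 2.3. For $\theta\in[\theta_i,\theta_{i+1}]$ let
$$\Delta_i(\theta):=\min\{c^\theta(X)\mid P_i\subseteq X\subseteq S\setminus Q_i\}-q(\theta).$$
This function is continuous, and $\Delta_i\ge p-q\ge0$. One submodular function minimization evaluates it in strongly polynomial time.

**Lemma 5.1.** *$\Delta_i$ is nondecreasing on $[\theta_i,\theta_{i+1}]$.*

*Proof.* Fix $X$ with $P_i\subseteq X\subseteq S\setminus Q_i$, and fix times $\theta<\theta'=\theta+\varepsilon$ in the phase. Let $\omega(\theta)$ be the vector that is 0 on $X$, $H$ on $S^+\setminus X$, and $\theta$ on $S^-\setminus X$. By Lemma 2.1(a), $F(\omega(\theta))=o^\theta(X)$. Let $\eta(\theta):=\omega(\theta)\wedge\pi^i(\theta)$. This vector agrees with $\omega(\theta)$, except that it equals $d_t\le\theta$ at the sinks $t\in C_i\setminus X$.

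The vectors $\eta(\theta')$ and $\pi^i(\theta)$ have minimum $\eta(\theta)$ and maximum $\pi^i(\theta')$. By Lemma 2.1(b),
$$F(\eta(\theta'))-F(\eta(\theta))\ge F(\pi^i(\theta'))-F(\pi^i(\theta)).$$

The vectors $\omega(\theta')-\varepsilon\mathbf 1_S$ and $\eta(\theta)$ have maximum $\omega(\theta)$ and minimum $\eta(\theta')+\varepsilon\mathbf 1_{C_i\setminus X}-\varepsilon\mathbf 1_S$. By Lemma 2.1(a), the value of $F$ at this minimum is at least $F(\eta(\theta'))$. So Lemma 2.1(a) and (b) give
$$F(\omega(\theta'))-F(\omega(\theta))\ge F(\eta(\theta'))-F(\eta(\theta)).$$

Together, the two inequalities say that $c^{\theta'}(X)-c^\theta(X)\ge q(\theta')-q(\theta)$. □

The restriction on $X$ loses nothing when $p$ and $q$ agree, because open terminals still have room to spare.

**Lemma 5.2.** *If $\theta\in[\theta_i,\theta_{i+1})$ and $p(\theta)=q(\theta)$, then $\Delta_i(\theta)=0$.*

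*Proof.* Lower the bound of every terminal in $O:=P_i\cup Q_i$ by a small $\varepsilon>0$, and keep $T$ and $H$. We claim that Algorithm 1 then has the same phases $0,\dots,i-1$, and that $\theta$ is still safe in phase $i$.

As long as the two runs agree, the slack of a set $Z$ drops by $\varepsilon|Z\cap O|$. If $Z$ meets $O$ and $j<i$, then $Z\not\subseteq Z_j$, so $h_j(\theta_{j+1},Z)>0$. By monotonicity, the slack of $Z$ stays positive throughout phase $j$ when $\varepsilon$ is small. Hence $\theta_{j+1}$ and $Z_j$ are unchanged. In phase $i$, all nonempty sets have positive slack at time $\theta$, and this also persists for small $\varepsilon$. The claim follows.

The modified instance thus has the same value $q(\theta)$, and by Theorem 4.3 an admissible flow attains it. Lemma 2.3 for the modified instance gives
$$q(\theta)\le c^\theta(X)-\varepsilon|P_i\setminus X|-\varepsilon|Q_i\cap X|\qquad\text{for all }X\subseteq S.$$
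Choose $X$ with $c^\theta(X)=p(\theta)=q(\theta)$. Then $P_i\setminus X$ and $Q_i\cap X$ are empty, so $\Delta_i(\theta)=0$. □

**Theorem 5.3.** *An earliest arrival transshipment exists if and only if $\Delta_i(\theta_{i+1})=0$ for $i=0,\dots,\ell$. This can be decided in time $(\min\{K,K_p\}+1)\cdot\mathrm{poly}$ and polynomial space. In the positive case, an earliest arrival transshipment is computed within the same bounds.*

*Proof.* Let $\theta\in(\theta_i,\theta_{i+1}]$. If $\Delta_i(\theta)=0$, then $p=q$ on $[\theta_i,\theta]$ by Lemma 5.1. The converse follows from Lemma 5.2 and continuity. Since $p$ and $q$ are constant after $T$, this proves the criterion. Theorem 3.5 gives the time bound with $K$.

To obtain the bound with $K_p$, we test while Algorithm 1 runs. We evaluate $\Delta_i$ at the end of each phase, and at each of the times $\beta_1,\beta_2,\beta_4,\dots$ that turns out to be safe. At the first positive value we stop and answer no. Until then, $p=q$ on all completed phases and, in the current phase, up to the last safe time $\beta_j$ of the doubling sequence. So the breakpoints of $q$ before $\beta_j$ are breakpoints of $p$. No index above $2j$ is inspected before the next evaluation of $\Delta_i$. Every walk therefore covers $O(K_p+k)$ pieces.

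In the positive case $K=K_p$, and Theorem 4.3 supplies the flow. □

**Example.** *For $\kappa=2$, the set $X=\{s,t_1\}$ shows that $\Delta_1(2)=0$. The other phases pass as well, so an earliest arrival transshipment exists. For $\kappa=1$, the two sets allowed in phase 1 give $c^3(\{s\})=c^3(\{s,t_1\})=3$, while $q(3)=2$. So none exists, even though $p=q$ at the end of every phase. Indeed, serving $t_2$ first shows that $p(2)=2>q(2)=1$.*

Finally, the hardness of the problem requires both kinds of data to be large.

**Corollary 5.4.** *Suppose that all capacities, or all transit times, are integers bounded by a fixed polynomial in $m$. Then one can, in strongly polynomial time, compute a lexicographically earliest flow and decide whether it is an earliest arrival transshipment.*

*Proof.* If the capacities are integral, each $q_i$ is convex with integral slopes in $[0,u(A)]$, so it has at most $u(A)$ breakpoints. If the transit times are integral, it has at most $k(2\tau(A)+1)$ breakpoints by Lemma 3.4. There are at most $k+1$ phases, so $K$ is polynomially bounded in both cases. Apply Theorems 4.3 and 5.3. □

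## References

[1] N. Baumann and M. Skutella. Solving evacuation problems efficiently: Earliest arrival flows with multiple sources. In *Proc. FOCS*, pages 399–408, 2006. Journal version in *Mathematics of Operations Research*, 34, 2009.

[2] L. K. Fleischer. Faster algorithms for the quickest transshipment problem. *SIAM Journal on Optimization*, 12:18–35, 2001.

[3] L. K. Fleischer and É. Tardos. Efficient continuous-time dynamic network flow algorithms. *Operations Research Letters*, 23:71–80, 1998.

[4] L. R. Ford and D. R. Fulkerson. Constructing maximal dynamic flows from static flows. *Operations Research*, 6:419–433, 1958.

[5] D. Gale. Transient flows in networks. *Michigan Mathematical Journal*, 6:59–63, 1959.

[6] A. V. Goldberg and R. E. Tarjan. Finding minimum-cost circulations by canceling negative cycles. *Journal of the ACM*, 36:873–886, 1989.

[7] M. Groß, J.-P. W. Kappmeier, D. R. Schmidt, and M. Schmidt. Approximating earliest arrival flows in arbitrary networks. In *Proc. ESA*, pages 551–562, 2012.

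[8] B. Hoppe. *Efficient Dynamic Network Flow Algorithms*. PhD thesis, Cornell University, 1995.

[9] B. Hoppe and É. Tardos. The quickest transshipment problem. *Mathematics of Operations Research*, 25:36–62, 2000.

[10] S. Iwata. A fully combinatorial algorithm for submodular function minimization. *Journal of Combinatorial Theory, Series B*, 84:203–212, 2002.

[11] N. Kamiyama. Lexicographically optimal earliest arrival flows. *Networks*, 75, 2020.

[12] N. Megiddo. Combinatorial optimization with rational objective functions. *Mathematics of Operations Research*, 4:414–424, 1979.

[13] E. Minieka. Maximal, lexicographic, and dynamic network flows. *Operations Research*, 21:517–527, 1973.

[14] M. Schlöter. Earliest arrival transshipments in networks with multiple sinks. In *Proc. IPCO*, 2019.

[15] M. Schlöter and M. Skutella. Fast and memory-efficient algorithms for evacuation problems. In *Proc. SODA*, 2017.

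[16] M. Schmidt and M. Skutella. Earliest arrival flows in networks with multiple sinks. *Electronic Notes in Discrete Mathematics*, 36:607–614, 2010.

[17] A. Schrijver. A combinatorial algorithm minimizing submodular functions in strongly polynomial time. *Journal of Combinatorial Theory, Series B*, 80:346–355, 2000.

[18] M. Skutella. An introduction to transshipments over time. arXiv:2312.04991, 2023.

[19] D. M. Topkis. Minimizing a submodular function on a lattice. *Operations Research*, 26:305–321, 1978.

[20] W. L. Wilkinson. An algorithm for universal maximal dynamic flows in a network. *Operations Research*, 19:1602–1612, 1971.

[21] N. Zadeh. A bad network problem for the simplex method and other minimum cost flow algorithms. *Mathematical Programming*, 5:255–266, 1973.
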